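# A critical level for large deviations of the $L_1$ error of higher-order histograms and kernel estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_1$ errors of the histogram and of nonnegative kernel estimates have the same large deviation rate $g(\varepsilon)$. We determine the rate when the kernel may take negative values, for every density and all deterministic bandwidths with $h\to0$ and $nh^d\to\infty$. This covers integrable convolution kernels, piecewise polynomial histograms on cubic partitions, and linear estimates based on bounded, compactly supported wavelets. The rate is distribution-free. It equals $g$ up to a critical level and is strictly smaller beyond it, and it equals $g$ everywhere only for nonnegative kernels. The critical level is positive for projection estimates and for convolution kernels with Fourier transform in $(-1,1]$. On the real line it exceeds $0.124$ whenever the transform is real and unimodal, whatever the order of the kernel. For the uniform density and suitably growing degree, the trigonometric series estimate has rate $g$ at small levels in dimension one, and a subexponential tail in higher dimensions.

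*MSC:* 62G07; 60F10; 62G10

*Keywords:* Large deviations; $L_1$ error; Partitions; Higher-order kernels; Pinsker's inequality; Bahadur exact slope

## 1. Introduction

We study the probability that a density estimate makes a large $L_1$ error. Let $X_1,X_2,\ldots$ be independent random vectors in $\mathbb R^d$ with distribution $\mu$ and density $f$. Write $\mu_n$ for the empirical measure and $\|\cdot\|$ for the $L_1$ norm. Put

$$D(\alpha\|\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta},\qquad g(\varepsilon)=\inf_{0<p<1-\varepsilon/2}D(p+\varepsilon/2\,\|\,p).$$

The function $g$ is the sharp form of Pinsker's bound (Vajda, 1970). Beirlant et al. (2001) proved that, under mild conditions on the partitions, the histogram $f_n$ satisfies

$$\lim_{n\to\infty}\frac1n\log\mathbf P\{\|f_n-f\|>\varepsilon\}=-g(\varepsilon),\qquad 0<\varepsilon<2,\tag{1}$$

for every $f$. They pointed out that Louani (2000) had found the same function for the kernel estimate.

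The coincidence can be explained by positivity: averaging with nonnegative weights cannot increase the total variation distance. Estimates of higher order, such as histograms that fit a line in each cell, reduce the bias by using negative weights. They can magnify distances by a factor $L>1$, the $L_1$ norm of the kernel. We ask what this bias reduction costs in (1).

One might expect a loss at every level $\varepsilon$, growing with $L$. We show that for the usual projection estimates and a large class of kernels there is *no loss at all* up to a critical level, and a strict loss beyond it. Section 2 identifies the rate and Section 3 the critical level. Section 4 bounds that level from below by an absolute constant, for univariate kernels with a real unimodal Fourier transform. Section 5 treats the trigonometric series estimate of the uniform density, for which $L$ is unbounded.

Among earlier results, Devroye (1983) proved exponential convergence for arbitrary integrable kernels. The bounded difference method (Devroye, 1991) gives the lower bound $\varepsilon^2/(2L^2)$ for the rate, to be compared with $g(\varepsilon)\ge\varepsilon^2/2$. For large deviations with probability kernels see also Lei et al. (2003), and for moderate deviations see Gao (2008) and Zaitsev (2018). Berend et al. (2014) studied the analogue of $g$ for distributions with atoms. A study of delta-sequence estimates (HAL, hal-03637625) reports a rate that does not depend on the sequence, within the regular class considered there. By Theorem 2 below, in our class such independence holds at all levels only for nonnegative kernels. We know of no earlier determination of the rate for signed kernels.

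## 2. The $L_1$ error

Let $Q=[0,1)^d$, and let $|x|$ denote the maximum norm. Consider the estimate

$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac xh,\frac{X_i}h\Big),$$

where $h=h_n$ is deterministic and $K$ is a measurable real function. In Sections 2–4 we assume:

- **(K1)** $K(x+z,y+z)=K(x,y)$ for $z\in\mathbb Z^d$;
- **(K2)** $\{K(\cdot,y):y\in Q\}$ is relatively compact in $L_1(\mathbb R^d)$;
- **(K3)** $\int K(x,y)\,dx=1$ for almost all $y$, and $\int K(x,y)\,dy=1$ for almost all $x$.

These conditions hold for every *convolution kernel* $K(x,y)=k(x-y)$ with $k\in L_1$ and $\int k=1$. We call $K$ a *projection kernel* if it is symmetric and $\int K(x,z)K(z,y)\,dz=K(x,y)$. One example is the orthogonal projection onto polynomials of a given degree in each cell $Q+z$, where degree zero gives the histogram. Another is the wavelet projection defined by a bounded, compactly supported orthonormal scaling function. In both examples the set in (K2) is bounded and finite-dimensional.

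Put $L=\operatorname{ess\,sup}_y\|K(\cdot,y)\|$. After changing $K$ on a null set of values of $y$, we may take this to be a supremum. We have $L\ge1$, with equality iff $K\ge0$ a.e.

A *sign function* is a measurable map $\sigma:\mathbb R^d\to\{-1,1\}$. It is a *pattern* if it is periodic under $M\mathbb Z^d$ for some integer $M\ge1$. Write $\langle\cdot\rangle$ for the mean of a periodic function, and define

$$T\sigma(y)=\int K(x,y)\sigma(x)\,dx,$$

$$\Lambda_K(t)=\sup_{\text{patterns }\sigma}\big\{\log\langle e^{tT\sigma}\rangle-t\langle\sigma\rangle\big\},\qquad g_K(\varepsilon)=\sup_{t\ge0}\{t\varepsilon-\Lambda_K(t)\}.$$

**Theorem 1.** *Assume* (K1)–(K3), $h_n\to0$ *and* $nh_n^d\to\infty$. *Then for every density $f$ and all $0<\varepsilon<L+1$,*

$$\lim_{n\to\infty}\frac1n\log\mathbf P\{\|f_n-f\|>\varepsilon\}=-g_K(\varepsilon).\tag{2}$$

*On this interval $g_K$ is positive, finite and continuous.*

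Since $\|f_n-f\|\le L+1$, this covers all nontrivial levels.

We begin with two observations. By (K1) and (K2),

$$\gamma(A):=\sup_y\int_{|x-y|>A}|K(x,y)|\,dx\to0\qquad(A\to\infty),$$

and for sign functions $\sigma,\sigma'$,

$$|T\sigma(y)-T\sigma'(y)|\le2\gamma(A)\quad\text{if }\sigma=\sigma'\text{ on }\{x:|x-y|\le A\}.\tag{3}$$

Next, suppose that $F(x+z,y+z)=F(x,y)$ for $z\in M\mathbb Z^d$. Cutting $\mathbb R^d$ into translates of $MQ$ gives

$$\int_{MQ}\int_{\mathbb R^d}F(x,y)\,dx\,dy=\int_{MQ}\int_{\mathbb R^d}F(x,y)\,dy\,dx,\tag{4}$$

provided that $F\ge0$ or one side converges absolutely. Together with (K3), this shows that $\langle T\sigma\rangle=\langle\sigma\rangle$ for every pattern.

Let $\nu_\sigma$ be the law of $T\sigma$ at a uniform point of a period cube. Let $\mathcal N$ be the weak closure of the set of these laws. It is a compact set of laws on $[-L,L]$.

**Lemma 1.** *Let $X$ have density $f$, and let $h_n\to0$.*

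(a) *$\mathcal N$ is convex and contains all laws on $\{-1,1\}$.*

(b) *For any sign functions $\sigma_n$, all limit points of the laws of $T\sigma_n(X/h_n)$ belong to $\mathcal N$.*

(c) *Every member of $\mathcal N$ is the limit of such a sequence of laws.*

(d) $\|\mathbf Ef_n-f\|\to0$.

**Proof.** (a) Given patterns $\sigma_1,\sigma_2$, let $M/2$ be a multiple of both periods. Let $\sigma$ have period $M$, and let it equal $\sigma_1$ on the half $x_1<M/2$ of $MQ$ and $\sigma_2$ on the other half. By (3) with $A=\sqrt M$, we have $\nu_\sigma\to(\nu_{\sigma_1}+\nu_{\sigma_2})/2$ as $M\to\infty$. Since $\mathcal N$ is closed, it is convex. The constant patterns give the point masses at $\pm1$.

(b) Fix $M$. Replacing $f$ by its averages over the cubes $h_nM(Q+z)$, $z\in\mathbb Z^d$, changes it by $o(1)$ in $L_1$. After this replacement, the law of $X/h_n$ is a mixture of uniform laws on the cubes $M(Q+z)$.

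For each such cube, replace $\sigma_n$ by the pattern of period $M$ that agrees with it there. By (3), $T\sigma_n$ changes by at most $2\gamma(\sqrt M)$, except on a fraction at most $2d/\sqrt M$ of the cube. The resulting mixture of laws belongs to $\mathcal N$ by (a). Let $n\to\infty$ and then $M\to\infty$.

(c) For a fixed pattern $\sigma$ of period $M$, the same replacement of $f$ shows that the law of $T\sigma(X/h_n)$ tends to $\nu_\sigma$. A diagonal argument extends this to the closure.

(d) The linear map $f\mapsto\mathbf Ef_n$ has norm at most $L$ on $L_1$. We may therefore take $f$ continuous with compact support, with modulus of continuity $\omega$. By (K3),

$$\|\mathbf Ef_n-f\|\le h^d\iint|K(x,y)|\,|f(hy)-f(hx)|\,dx\,dy.$$

Fix $A$. For small $h$, at most $Ch^{-d}$ cubes $Q+z$ lie within distance $A$ of the support of $f(h\,\cdot)$, where $C$ depends only on $f$. Pairs with $|x-y|\le A$ thus contribute at most $CL\omega(Ah)$. By (4), the other pairs contribute at most $2C\|f\|_\infty\gamma(A)$. Let $h\to0$ and then $A\to\infty$. □

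**Proof of Theorem 1.** For a law $\nu$ on $[-L,L]$ put

$$\Lambda_\nu(t)=\log\int e^{tu}\,\nu(du)-t\int u\,\nu(du).$$

This function is continuous, concave in $\nu$ and convex in $t$. Moreover $\Lambda_K=\max_{\nu\in\mathcal N}\Lambda_\nu$.

Fix $\eta\in(0,1)$. By (K2), $Q$ has a finite measurable partition $\{B_j\}$ such that $\|K(\cdot,y)-K(\cdot,y')\|\le\eta$ for $y,y'\in B_j$. For every sign function $\sigma$, the function $T\sigma$ then oscillates by at most $\eta$ on each set $B_j+z$.

*Properties of $g_K$.* The lemma of Hoeffding (1963) gives $\Lambda_K(t)\le L^2t^2/2$, so $g_K(\varepsilon)>0$ for $\varepsilon>0$.

Some $B_j$ of positive measure contains a point $y_0$ with $\|K(\cdot,y_0)\|>L-\eta$. A pattern $\sigma$ that equals the sign of $K(\cdot,y_0)$ on a large cube satisfies $T\sigma>L-3\eta$ on $B_j$. The law $\eta\nu_\sigma+(1-\eta)\delta_{-1}$ belongs to $\mathcal N$ and has mean at most $-1+2\eta$. Hence, for some finite $C_\eta$,

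$$\Lambda_K(t)\ge t(L+1-5\eta)-C_\eta,\qquad t\ge0.$$

As $\eta$ is arbitrary, the convex function $g_K$ is finite on $(0,L+1)$, and therefore continuous there.

By this continuity and Lemma 1(d), it suffices to prove (2) for

$$Z_n=\|f_n-\mathbf Ef_n\|=\sup_\sigma\int u_\sigma\,d(\mu_n-\mu),\qquad u_\sigma(y)=T\sigma(y/h),$$

where the supremum is over all sign functions.

*Upper bound.* Let $C$ be a cube with $\mu(C^c)\le\eta$. It meets $O(h^{-d})=o(n)$ of the sets $h(B_j+z)$. Choose a point in each of these sets, and classify the functions $u_\sigma$ by the values of $\lfloor u_\sigma/\eta\rfloor$ at the chosen points. There are $e^{o(n)}$ classes, and two functions in one class differ by at most $3\eta$ on $C$. With one representative $u_i$ from each class,

$$Z_n\le\max_i\int u_i\,d(\mu_n-\mu)+6\eta+2L\{\mu_n(C^c)+\mu(C^c)\}.$$

By Lemma 1(b), for fixed $t\ge0$,

$$\sup_\sigma\log\mathbf Ee^{t(u_\sigma(X)-\mathbf Eu_\sigma(X))}\le\Lambda_K(t)+o(1).$$

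Also $\mathbf P\{\mu_n(C^c)>\eta\}\le2^n\mu(C^c)^{\eta n}$. Chernoff's bound now yields

$$\mathbf P\{Z_n>\varepsilon\}\le2^n\mu(C^c)^{\eta n}+\exp\big(-n\{t(\varepsilon-6\eta-4L\eta)-\Lambda_K(t)\}+o(n)\big).$$

Take logarithms and divide by $n$. Let $n\to\infty$, then $C\uparrow\mathbb R^d$, then $\eta\to0$, and optimize over $t$.

*Lower bound.* Let $\varepsilon<\varepsilon'<L+1$. Since $\mathcal N$ is compact and convex, the minimax theorem of Sion (1958) provides $\nu\in\mathcal N$ with

$$g_K(\varepsilon')=\sup_{t\ge0}\{t\varepsilon'-\Lambda_\nu(t)\}.$$

As $\Lambda_\nu\ge0$, the supremum may be taken over all real $t$. Choose $\sigma_n$ for this $\nu$ as in Lemma 1(c). Then $Z_n\ge Y_n:=\int u_{\sigma_n}\,d(\mu_n-\mu)$, and $n^{-1}\log\mathbf Ee^{ntY_n}\to\Lambda_\nu(t)$ for all $t$. The limit is finite and differentiable, so the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives

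$$\liminf_{n\to\infty}\frac1n\log\mathbf P\{Y_n>\varepsilon\}\ge-g_K(\varepsilon').$$

Let $\varepsilon'\downarrow\varepsilon$. □

## 3. The critical level

We now compare $g_K$ with $g$. The maximum of $\Lambda_\nu(t)$ over laws on $\{-1,1\}$ is

$$\Lambda(t)=\max_{|a|\le1}\{\log(\cosh t+a\sinh t)-ta\}=\log\frac{\sinh t}t+t\coth t-1.$$

It is attained at the mean $a_t=1/t-\coth t\in(-1,0)$. The function $\Lambda$ is convex, analytic and not affine, and its derivative

$$v(t)=t\{1-(\coth t-1/t)^2\}$$

increases strictly from $v(0)=0$ to $v(\infty)=2$. The parametrization of $g$ by Fedotov et al. (2003) can be written as

$$g(v(t))=tv(t)-\Lambda(t).\tag{5}$$

Thus $g(\varepsilon)=\sup_{t\ge0}\{t\varepsilon-\Lambda(t)\}$. Lemma 1(a) gives $\Lambda_K\ge\Lambda$, so that $g_K\le g$.

Equality is governed by the condition

$$\langle e^{tT\sigma}\rangle\le\langle e^{t\sigma}\rangle\quad\text{for every pattern }\sigma.\tag{6}$$

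Let $t_K\in[0,\infty]$ be the supremum of the $t\ge0$ that satisfy (6). We call $\varepsilon_K=v(t_K)$ the *critical level*.

**Theorem 2.** *Under* (K1)–(K3), *for $0<\varepsilon<2$,*

$$g_K(\varepsilon)=g(\varepsilon)\ \text{ if }\varepsilon\le\varepsilon_K,\qquad g_K(\varepsilon)<g(\varepsilon)\ \text{ if }\varepsilon>\varepsilon_K.$$

*Moreover, $\varepsilon_K=2$ if and only if $K\ge0$ a.e.*

The following lemma, proved by a classical sign-change argument, shows that there is only one transition.

**Lemma 2.** *If* (6) *holds at $t$, then it holds at every $s\in(0,t)$.*

**Proof.** Fix a pattern $\sigma$. Since $\langle T\sigma\rangle=\langle\sigma\rangle$, we have

$$w(x):=\langle(T\sigma-x)_+\rangle-\langle(\sigma-x)_+\rangle=\langle(x-T\sigma)_+\rangle-\langle(x-\sigma)_+\rangle.$$

The function $w$ is continuous with compact support. It is nonnegative for $|x|\ge1$. It is convex on $[-1,1]$, because $\langle(\sigma-x)_+\rangle$ is affine there. By Taylor's formula, for all real $s$,

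$$\langle e^{sT\sigma}\rangle-\langle e^{s\sigma}\rangle=s^2\int e^{sx}w(x)\,dx.$$

Condition (6), applied to $\sigma$ and $-\sigma$, gives $\int e^{\pm tx}w(x)\,dx\le0$. If $w\ge0$, then $w=0$ and we are done. Otherwise $\{w<0\}$ is an interval $(a,b)$.

Let $\phi(x)=\alpha e^{tx}+\beta e^{-tx}$ agree with $e^{sx}$ at $a$ and $b$. In the variable $z=e^{2tx}$, the line $e^{tx}\phi(x)=\alpha z+\beta$ is a secant of the increasing concave function $z^{(s+t)/(2t)}$. Hence $\alpha,\beta>0$, and $\phi(x)-e^{sx}$ is negative on $(a,b)$ and nonnegative elsewhere. It follows that

$$\int e^{sx}w(x)\,dx\le\int\phi(x)w(x)\,dx\le0.\qquad\square$$

**Proof of Theorem 2.** Write $\varepsilon=v(t)$. If $t\le t_K$, then (6) holds at $t$, by Lemma 2 and continuity. Since $\langle e^{t\sigma}\rangle=\cosh t+\langle\sigma\rangle\sinh t$, we get $\Lambda_K(t)\le\Lambda(t)$. By (5), $g_K(\varepsilon)\ge g(\varepsilon)$, and so equality holds.

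If $t>t_K$, some pattern satisfies $\int\psi\,d\nu_\sigma>0$, where

$$\psi(u)=e^{tu}-\cosh t-u\sinh t.$$

Mix $\nu_\sigma$, given a small positive weight, with a law on $\{-1,1\}$ chosen so that the mixture $\nu$ has mean $a_t$. Then $\nu\in\mathcal N$. As $\psi(\pm1)=0$, we have $\int\psi\,d\nu>0$, and therefore $\Lambda_K(t)\ge\Lambda_\nu(t)>\Lambda(t)$.

The function $s\mapsto s\varepsilon-\Lambda(s)$ attains its maximum $g(\varepsilon)$ only at $s=t$, and tends to $-\infty$ as $s\to\infty$. The continuous function $s\mapsto s\varepsilon-\Lambda_K(s)$ lies below it, strictly so at $t$. Hence $g_K(\varepsilon)<g(\varepsilon)$.

Finally, if $K\ge0$ a.e., then $|T\sigma|\le1$. Since $\psi\le0$ on $[-1,1]$, condition (6) holds for all $t$. Otherwise $L>1$, and $g_K$ is bounded on $(0,2)$ by Theorem 1. Since $g(\varepsilon)\to\infty$ as $\varepsilon\uparrow2$, we must have $\varepsilon_K<2$. □

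For a signed kernel, $T\sigma$ can overshoot $[-1,1]$, so (6) no longer follows from convexity. Nevertheless, (6) often holds for small $t$. Write $\hat k(\xi)=\int e^{-i\xi\cdot x}k(x)\,dx$.

**Theorem 3.** *Assume* (K1)–(K3).

(a) *If $K$ is a projection kernel, then $t_K\ge(\log2)/L$.*

(b) *If $K$ is a convolution kernel with $\hat k$ real and $1-2\theta\le\hat k\le1$ for some $\theta\in[1/2,1)$, then $t_K\ge\log(1/\theta)/L$.*

*In particular, $\varepsilon_K>0$ in both cases.*

Since $\hat k$ is continuous and vanishes at infinity, (b) applies whenever $-1<\hat k\le1$.

**Proof.** Let $\sigma$ be a pattern and put $r=\sigma-T\sigma$. We claim that

$$\langle r^2\rangle\le2\theta\langle\sigma r\rangle,\tag{7}$$

with $\theta=1/2$ in case (a). In that case $T$ is idempotent on bounded periodic functions, and self-adjoint by (4). Hence $\langle r\,T\sigma\rangle=0$, which gives equality in (7). In case (b), use Parseval's identity and $(1-\hat k)^2\le2\theta(1-\hat k)$.

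Because $\sigma$ takes only the values $\pm1$, we have $e^{t\sigma}=\cosh t+\sigma\sinh t$. Since $\langle r\rangle=0$, this gives $\langle e^{t\sigma}r\rangle=\langle\sigma r\rangle\sinh t$. Therefore

$$\langle e^{tT\sigma}\rangle-\langle e^{t\sigma}\rangle=-t\sinh t\,\langle\sigma r\rangle+\big\langle e^{t\sigma}(e^{-tr}-1+tr)\big\rangle.\tag{8}$$

Both $\sigma$ and $T\sigma$ are at most $L$, so by Taylor's formula the last term is at most $\frac12t^2e^{tL}\langle r^2\rangle$. By (7) and $\sinh t\ge t$, the right-hand side of (8) is at most $t^2\langle\sigma r\rangle(\theta e^{tL}-1)$. This is nonpositive for $t\le\log(1/\theta)/L$. □

**Example 1** (*Piecewise linear histogram*). Let $d=1$ and $K(x,y)=1+3(2x-1)(2y-1)$ for $x,y\in[0,1)$. Extend $K$ by (K1), with $K=0$ when $x$ and $y$ lie in different cells. Here $L=5/3$, and Theorems 2 and 3 give $0.40<\varepsilon_K<2$.

The critical level can be described exactly, because (6) need only be checked on one cell. If $\sigma$ has mean $a$ there, then $T\sigma(y)=a+b(2y-1)$ with $|b|\le\frac32(1-a^2)$. Equality holds when $\sigma$ changes sign once. Hence $t_K$ is the largest $t$ such that

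$$e^{ta}\,\frac{\sinh\big(\frac32t(1-a^2)\big)}{\frac32t(1-a^2)}\le\cosh t+a\sinh t\qquad\text{for all }|a|<1.$$

Numerical evaluation gives $t_K\approx1.70$ and $\varepsilon_K\approx1.31$.

**Remark 1.** Some restriction on $\hat k$ is needed. Suppose that $\sup|\hat k|>\pi/\sqrt8\approx1.11$, and choose $\xi\in2\pi\mathbb Q^d$ at which this bound is exceeded. The pattern $\sigma(x)=\operatorname{sgn}\cos(\xi\cdot x)$ satisfies

$$\langle(T\sigma)^2\rangle\ge8\pi^{-2}|\hat k(\xi)|^2>1=\langle\sigma^2\rangle.$$

A second-order expansion shows that (6) fails for all small $t>0$, so $\varepsilon_K=0$. An example is the fourth-order kernel with $\hat k(\xi)=(1+\xi^2/2+\xi^4)e^{-\xi^2/2}$.

**Remark 2.** Consider testing $f=f_0$ with the statistic $\|f_n-f_0\|$, under the conditions of Theorem 1. Let $f$ be an alternative with $0<\|f-f_0\|<2$. By Theorem 1 and the Borel–Cantelli lemma, the statistic tends to $\|f-f_0\|$ a.s. Its exact slope (Bahadur, 1971) is therefore $2g_K(\|f-f_0\|)$. Its Bahadur efficiency relative to the histogram test is one if $\|f-f_0\|\le\varepsilon_K$, and is less than one otherwise.

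## 4. Kernels of arbitrary order

The bounds in Theorem 3 deteriorate as $L$ grows. On the real line, the critical level need not.

**Theorem 4.** *Let $d=1$, and let $K$ be a convolution kernel with $\hat k$ real and nonincreasing on $[0,\infty)$. Then $t_K\ge1/8$. Consequently, if $h_n\to0$ and $nh_n\to\infty$, the limit* (1) *holds for every density and all $0<\varepsilon\le v(1/8)$, where $v(1/8)>0.124$.*

The theorem covers the Gaussian-based kernels of every order $2m$, for which

$$\hat k(\xi)=e^{-\xi^2/2}\sum_{j<m}\frac{(\xi^2/2)^j}{j!}.$$

It also covers the spline kernels, with $\hat k(\xi)=1/(1+\xi^{2m})$, and all kernels with a trapezoidal transform. In the last family $L$ is unbounded.

Let $S_N$ denote the Fourier partial sum of degree $N$ on the circle.

**Lemma 3.** *For every sign function $\sigma$ on the circle, every $N\ge0$ and $0\le t\le1/8$,*

$$\langle e^{tS_N\sigma}\rangle\le\langle e^{t\sigma}\rangle.$$

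**Proof.** Put $r=\sigma-S_N\sigma$. Identity (8) holds with $T=S_N$, and $\langle\sigma r\rangle=\langle r^2\rangle$. It thus suffices to show that

$$e^t\sum_{j\ge2}\frac{t^j}{j!}\langle|r|^j\rangle\le t^2\langle r^2\rangle.\tag{9}$$

We bound all moments of $r$ by its second moment. For this we use the exponential weight from Uchiyama's lemma (see Petermichl et al., 2007).

Let $c_j$ be the Fourier coefficients of $\sigma$, and put $F(z)=\sum_{j\ge1}c_{N+j}z^j$. On the unit circle $r=2\operatorname{Re}(z^NF)$, so

$$|r|\le2|F|,\qquad\langle r^2\rangle=2\|F\|_2^2.$$

The Poisson integral of $\bar z^N\sigma$ has the form $F+\bar G$ with $G$ analytic in the disc. Hence $u=|F+\bar G|^2$ satisfies $0\le u\le1$ and $\partial\bar\partial u=|F'|^2+|G'|^2$. For any analytic $q$,

$$\partial\bar\partial(e^u|q|^2)=e^u\big(|q|^2\,\partial\bar\partial u+|q'+q\,\partial u|^2\big)\ge|q|^2|F'|^2.$$

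Take $q=F^{j-1}$ with $j\ge2$. It follows that $j^2e^u|F|^{2j-2}-|F|^{2j}$ is subharmonic. This function vanishes at the origin, so its mean on each circle $|z|=\rho<1$ is nonnegative. Letting $\rho\uparrow1$ gives $\|F^j\|_2^2\le ej^2\|F^{j-1}\|_2^2$. By induction,

$$\|F^j\|_2\le j!\,e^{(j-1)/2}\|F\|_2.$$

For $j\ge3$ put $a=\lfloor j/2\rfloor$. The Cauchy–Schwarz inequality yields

$$\langle|r|^j\rangle\le2^j\|F^a\|_2\|F^{j-a}\|_2\le2(2\sqrt e)^{j-2}a!\,(j-a)!\,\langle r^2\rangle.$$

Put $x=2\sqrt e\,t$, so that $x\le0.4122$. Since $\binom ja\ge3(5/3)^{j-3}$, the left-hand side of (9) is at most

$$t^2\langle r^2\rangle\,e^{1/8}\Big(\frac12+\frac{2x/3}{1-3x/5}\Big)\le0.99\,t^2\langle r^2\rangle.\qquad\square$$

**Proof of Theorem 4.** Regard a pattern of period $M$ as a function on the circle of length $M$. Since $k$ and $\hat k$ are real, $\hat k$ is even. Comparison of Fourier coefficients gives

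$$T\sigma=\sum_{N\ge0}\big\{\hat k(2\pi N/M)-\hat k(2\pi(N+1)/M)\big\}S_N\sigma.$$

The weights are nonnegative and sum to one, so the series converges absolutely in $L_2$ and a.e. Jensen's inequality and Lemma 3 give (6) at $t=1/8$. The remaining assertions follow from Theorems 1 and 2 and the bound $v(t)\ge t(1-t^2/9)$. □

## 5. The trigonometric series estimate

Now let the sample be uniform on $Q$, as under the null hypothesis of a test of uniformity. With $N=N_n$, define

$$\mathcal D(x)=\sum_{j\in\mathbb Z^d,\ |j|\le N}e^{2\pi ij\cdot x},\qquad W_n=\int_Q\Big|\frac1n\sum_{i=1}^n\mathcal D(x-X_i)-1\Big|\,dx.$$

The norm of $\mathcal D$ in $L_1(Q)$ is $L_N^d$, where $L_N\sim4\pi^{-2}\log N$ is the Lebesgue constant. The bounded difference method therefore gives no positive rate. We use Bernstein's inequality, in $L_1$ and $L_\infty$, and M. Riesz's theorem that the operators $S_N$ are uniformly bounded on $L_4$ (Zygmund, 1959).

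**Theorem 5.** *Let the sample be uniform on $Q$. Assume that $N\to\infty$ and $N^d(\log N)^{d-1}/n\to0$.*

(a) *If $d=1$, then for $0<\varepsilon\le v(1/8)$,*

$$\lim_{n\to\infty}\frac1n\log\mathbf P\{W_n>\varepsilon\}=-g(\varepsilon).$$

(b) *If $d\ge2$, then for every $\varepsilon>0$,*

$$\frac\varepsilon{16}\Big(\frac{\pi^2}4\Big)^{d-1}+o(1)\le-\frac{(\log N)^{d-1}}n\log\mathbf P\{W_n>\varepsilon\}\le\varepsilon d\Big(\frac{\pi^2}4\Big)^d+o(1).$$

**Proof.** Let $S$ denote convolution with $\mathcal D$ on the torus. Then $W_n=\sup_\sigma\int S\sigma\,d(\mu_n-\mu)$, the supremum being over sign functions on the torus.

Take a regular grid with $P=\lceil2\pi dN\rceil^d$ points. Let $p$ be a real trigonometric polynomial of degree at most $N$ in each variable. By Bernstein's inequality, $\|p\|_\infty$ is at most twice the maximum of $|p|$ on the grid. Also, the grid mean of $p^2$ equals $\langle p^2\rangle$.

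Fix $\eta>0$. Since $\langle(S\sigma)^2\rangle\le1$, the grid values of $\lfloor S\sigma/\eta\rfloor$ form an integer vector of $\ell_1$ norm at most $P(1+1/\eta)$. There are $e^{O(P)}$ such vectors. The class $\{S\sigma\}$ therefore contains a $2\eta$-net, in the supremum norm, of size $e^{O(N^d)}$. By Chernoff's bound, for $t\ge0$,

$$\log\mathbf P\{W_n>\varepsilon\}\le O(N^d)-nt(\varepsilon-4\eta)+n\sup_\sigma\log\big\langle e^{t(S\sigma-\langle\sigma\rangle)}\big\rangle.\tag{10}$$

(a) Write $\varepsilon=v(t)$ with $t\le1/8$. By Lemma 3, the supremum in (10) is at most $\Lambda(t)$. Letting $\eta\to0$ and using (5) gives the upper bound on the probability.

For the lower bound, let $\sigma=1$ on an interval of length $p$ and $\sigma=-1$ elsewhere. Then $S_N\sigma\to\sigma$ boundedly a.e. Apply the Gärtner–Ellis theorem to $\int S_N\sigma\,d(\mu_n-\mu)$. For $\varepsilon'>\varepsilon$ and $0<p<1-\varepsilon'/2$, it gives

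$$\liminf_{n\to\infty}\frac1n\log\mathbf P\{W_n>\varepsilon\}\ge-D(p+\varepsilon'/2\,\|\,p).$$

Optimize over $p$ and let $\varepsilon'\downarrow\varepsilon$.

(b) Any function $\tau$ on the circle with $|\tau|\le1$ is an average of sign functions, namely $\tau=\frac12\int_{-1}^1\operatorname{sgn}(\tau-s)\,ds$. Lemma 3 and Jensen's inequality give $\langle e^{\pm S_N\tau/8}\rangle\le e^{1/8}$.

The partial sum of $\sigma$ in the last $d-1$ variables is bounded by $L_N^{d-1}$. Put $t=1/(16L_N^{d-1})$ and $Y=S\sigma-\langle\sigma\rangle$. Applying the preceding bound in the first variable shows that $\langle e^{2t|Y|}\rangle=O(1)$. Riesz's theorem, used in each variable, gives $\langle Y^4\rangle=O(1)$. Hence, uniformly in $\sigma$,

$$\log\langle e^{tY}\rangle\le t^2\langle Y^2e^{t|Y|}\rangle\le t^2\langle Y^4\rangle^{1/2}\langle e^{2t|Y|}\rangle^{1/2}=O(t^2).$$

Here $t\to0$ and $N^d=o(nt)$. The first inequality in (b) now follows from (10) on letting $\eta\to0$.

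For the second inequality, put $m=\lceil(\varepsilon+\eta)n/L_N^d\rceil$. Then $m\to\infty$ and $m=o(n)$. Consider the event that $X_1,\ldots,X_m$ all lie in $[0,1/(N\log N)]^d$. Bernstein's inequality in $L_1$ gives $\|\mathcal D(\cdot-y)-\mathcal D\|=o(L_N^d)$, uniformly for $y$ in this cube. On this event, therefore,

$$\Big\|\frac1n\sum_{i\le m}\{\mathcal D(\cdot-X_i)-1\}\Big\|\ge\varepsilon+\eta-o(1).$$

The corresponding sum over $i>m$ is independent of the event, and its expected norm is at most $((2N+1)^d/n)^{1/2}\to0$. For large $n$ it follows that

$$\mathbf P\{W_n>\varepsilon\}\ge\tfrac12(N\log N)^{-dm}.$$

Take logarithms, let $n\to\infty$, and then let $\eta\to0$. □

**Remark 3.** Beirlant et al. (2001) contrasted the exponential tail of the $L_1$ statistic on a partition with the subexponential tail of Pearson's statistic. Theorem 5 shows that both kinds of tail occur for the $L_1$ error of a single estimate, depending on the dimension. We have not determined the exact constant in Theorem 5(b), nor the largest constant that can replace $1/8$ in Lemma 3.

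## References

Bahadur, R.R., 1971. Some Limit Theorems in Statistics. SIAM, Philadelphia.

Beirlant, J., Devroye, L., Györfi, L., Vajda, I., 2001. Large deviations of divergence measures on partitions. J. Statist. Plann. Inference 93, 1–16.

Berend, D., Harremoës, P., Kontorovich, A., 2014. Minimum KL-divergence on complements of $L_1$ balls. IEEE Trans. Inform. Theory 60, 3172–3177.

Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd Edition. Springer, New York.

Devroye, L., 1983. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. Ann. Statist. 11, 896–904.

Devroye, L., 1991. Exponential inequalities in nonparametric estimation. In: Roussas, G. (Ed.), Nonparametric Functional Estimation and Related Topics. Kluwer, Dordrecht, pp. 31–44.

Fedotov, A.A., Harremoës, P., Topsøe, F., 2003. Refinements of Pinsker's inequality. IEEE Trans. Inform. Theory 49, 1491–1498.

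Gao, F., 2008. Moderate deviations and law of the iterated logarithm in $L_1(\mathbb R^d)$ for kernel density estimators. Stochastic Process. Appl. 118, 452–473.

HAL, hal-03637625. Uniform $L_1$-large deviations for the delta-sequence method density estimator. HAL open archive.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Lei, L., Wu, L., Xie, B., 2003. Large deviations and deviation inequality for kernel density estimator in $L_1(\mathbb R^d)$-distance. In: Development of Modern Statistics and Related Topics. World Scientific, pp. 89–97.

Louani, D., 2000. Large deviations for the $L_1$-distance in kernel density estimation. J. Statist. Plann. Inference 90, 177–182.

Petermichl, S., Treil, S., Wick, B.D., 2007. Carleson potentials and the reproducing kernel thesis for embedding theorems. Illinois J. Math. 51, 1249–1263.

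Sion, M., 1958. On general minimax theorems. Pacific J. Math. 8, 171–176.

Vajda, I., 1970. Note on discrimination information and variation. IEEE Trans. Inform. Theory 16, 771–773.

Zaitsev, A.Yu., 2018. Moderate deviations for the $L_1$-norm of kernel density estimators. arXiv:1805.01770.

Zygmund, A., 1959. Trigonometric Series, 2nd Edition. Cambridge University Press, Cambridge.
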